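# When Does a Neural Network Controller Have a Maximal Robustly Stabilizing Lipschitz Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network (NN) controller can be certified by adding it to a nominal linear gain and bounding its Lipschitz constant. For nonlinear plants with time-varying parameters, we determine when the best such bound is finite once the gain is optimized. Outside a nowhere dense family of linearizations, the bound is infinite if and only if some linear gain has a robust infinite gain margin. The bound then grows linearly along one ray of gains, and for control-affine plants the safe set of initial states need not shrink. With one input, the criterion is the existence of a robustly minimum-phase output of relative degree one. Common Lyapunov functions can miss this entirely. If the parameters tilt the range of a full-rank input matrix, they certify at most an explicit finite bound, whatever their shape and whatever the nominal controller. An exactly solved example illustrates the gap.

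## I. Introduction

Training an NN controller gives, by itself, no assurance of closed-loop stability. Talukder and Kumar [1] address this for nonlinear plants with time-varying parameters by writing the controller as a linear gain $K$ plus an NN with Lipschitz bound $L$. They certify all such controllers at once, and choose $K$ to maximize a weighted sum of $L$ and the volume of a safe set of initial states.

This formulation presupposes that a maximal $L$ exists and that it competes with the volume. We ask when a maximal $L$ exists, and whether a finite certified value reflects the plant or only the certificate.

### A. Related Works

The certificates of [1], [2] use one quadratic function for the whole controller class. Recently, [3] found the exact Lipschitz bound under which a prescribed Lyapunov function decreases for a prescribed nominal controller, and noted that exceeding it need not destabilize. These works do not determine what is lost when both the function and the nominal controller are free.

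An additive NN is a matched uncertainty. Classical designs dominate matched uncertainty of any size by high gain [4], [5], provided that the input acts through a fixed subspace. The sufficiency part of our Theorem 3 is a version of that principle. Our main concern is the case in which the subspace moves.

Lyapunov functions that depend on a slope-restricted nonlinearity go back to Yakubovich [6]; see also [7]. Our certificate is of this type, but it comes from a change of coordinates that applies to any vector-valued Lipschitz map. Kalman's conjecture, that linear perturbations decide stability for all slope-restricted ones, is false [8]. We show that, up to an arbitrarily small plant margin, they do decide whether the bound is infinite.

High-gain feedback was related to singular perturbations and zero dynamics in [9]. Under arbitrary switching, [10] bounds the limiting Lyapunov exponent of a given two-time-scale family. Our gains are not given in advance and may create up to $m+1$ time scales, where $m$ is the number of inputs. We remove these one at a time, using the averaging idea of [11].

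### B. Contributions

- We characterize, outside a nowhere dense family, the plants that have no maximal Lipschitz bound. The main step turns an arbitrary sequence of increasingly tolerant gains into a single ray with uniform transients.
- We give an explicit necessary and sufficient form of the criterion for one input, and a matrix inequality that suffices for any number of inputs.
- Among plants meeting the criterion, we determine exactly when common Lyapunov functions certify every bound. They fail to do so for every stabilizable underactuated model with independent inputs, under every sufficiently small variation that tilts its input range.

Thus no refinement of the Lyapunov function or the nominal controller in [1]–[3] can close the gap, as long as one function of the state serves the whole class.

### C. Organization and Notations

Section II states the problem. Section III bounds the certifiable and the true Lipschitz bounds. Section IV gives the characterization, Section V presents examples, and Section VI concludes. The proofs are in the Appendix.

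*Notations:* $\|\cdot\|$ is the $\infty$-norm or the matrix norm it induces, and $(x,u)$ is a stacked vector. For a compact set of matrices $\mathcal N$, put $\mathcal N_\delta:=\{N+E: N\in\mathcal N,\ \|E\|\le\delta\}$. For $K\in\mathbb R^{m\times n}$, put
$$\sigma(K):=1/\min\{\|R\|:KR=I\},$$
with $\sigma(K):=0$ if $\operatorname{rank}K<m$. Up to dimensional factors, this is the $m$th singular value of $K$.

## II. Problem Statement and Solution Approach

Consider the system
$$\dot x=f(x,u,\omega(t)),\qquad u=Kx+\pi_\rho(x),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Here $\omega$ belongs to the set $\Omega$ of measurable $\Theta$-valued signals. The NN $\pi_\rho$ belongs to the set $\Pi_L$ of maps that vanish at the origin and are $L$-Lipschitz in $\|\cdot\|$. The safe domain $\mathcal X$ is a neighborhood of the origin.

**Assumption 1.** $f$ is continuously differentiable, $\Theta$ is compact, $f(0,0,\theta)=0$ for all $\theta\in\Theta$, and $m\le n$.

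**Definition 1** [Stabilizing controller and common RSIS]. A controller is *$\Omega$-stabilizing* if the origin is locally asymptotically stable for every $\omega\in\Omega$. A neighborhood $\mathcal S$ of the origin is a *common robust safe initialization set* (RSIS) for $K+\Pi_L$ if every controller in this class is $\Omega$-stabilizing and all trajectories from $\mathcal S$ stay in $\mathcal X$ and converge to zero.

**Definition 2** [Common Lyapunov function]. A positive definite $C^1$ function $V$ is a *common Lyapunov function* (CLF) for a class of controllers if $\nabla V(x)f(x,\pi(x),\theta)<0$ on one punctured neighborhood of the origin, for all $\theta\in\Theta$ and all $\pi$ in the class.

Let $A_\theta,B_\theta$ be the Jacobians of $f$ in $x$ and $u$ at $(0,0,\theta)$, and define
$$\mathcal M:=\operatorname{conv}\{[A_\theta\ B_\theta]:\theta\in\Theta\},\qquad \beta:=\max_{M\in\mathcal M}\|M\|.$$
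The *inflated plant* is $f_\delta:=f+E\cdot(x,u)$, where $\|E\|\le\delta$ is an additional time-varying parameter. Its set of linearizations is $\mathcal M_\delta$.

A system $\dot x=N(t)x$, with $N(\cdot)$ measurable in a compact set $\mathcal N$, is *exponentially stable* (ES) with constants $(c,\alpha)$, $\alpha>0$, if all solutions obey $\|x(t)\|\le ce^{-\alpha t}\|x(0)\|$. It is *bounded* if this holds with $\alpha=0$. We write $\mathcal K(\mathcal M)$ for the set of $K$ such that $\{A+BK:[A\ B]\in\mathcal M\}$ is ES.

We use three standard facts.

- **(F1)** If all transition matrices have spectral radius at most one, then $\mathcal N-aI$ is ES for every $a>0$. This is the theorem of [12] applied to the unit-time transition matrices.
- **(F2)** $\mathcal N$ is ES if and only if some positive definite $C^1$ function $W$, positively homogeneous of degree two, satisfies $\nabla W(x)Nx<0$ for all $x\ne0$ and $N\in\mathcal N$ [13], [14]. Hence ES survives convexification and small inflation.
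- **(F3)** If $\|w(t)\|\le\delta\|v(t)\|$ for measurable $v,w$, then $w=E(t)v$ with $E$ measurable and $\|E\|\le\delta$.

### A. Objective and Mathematical Formulation

With $\sup\emptyset=0$, define
$$\begin{aligned}
L(K)&:=\sup\{L:K+\Pi_L\text{ has a common RSIS}\},\qquad L_{\max}:=\sup_K L(K),\\
L_{\rm clf}&:=\sup\{L:K+\Pi_L\text{ has a CLF for some }K\}.
\end{aligned}$$
Any bound certified by the method of [1] is at most $L_{\rm clf}$, and $L_{\rm clf}\le L_{\max}$. For bounded $\mathcal X$ and $\mathfrak w>0$, the objective $\operatorname{vol}(\mathcal S)+\mathfrak wL$ of [1] is bounded exactly when $L_{\max}<\infty$. Our goal is to decide when $L_{\max}$ and $L_{\rm clf}$ are finite.

## III. Certifiable and True Lipschitz Bounds

### A. A Ceiling for Common Lyapunov Functions

**Proposition 1.** *Let $\theta_1,\theta_2\in\Theta$ and $p\in\mathbb R^n$ satisfy $B_{\theta_1}^Tp=-B_{\theta_2}^Tp\neq0$. Let $\pi_0$ be any locally Lipschitz nominal controller with $\pi_0(0)=0$. If $\pi_0+\Pi_L$ has a CLF, then*
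$$L\le\frac{\|(A_{\theta_1}+A_{\theta_2})^Tp\|_1}{2\|B_{\theta_1}^Tp\|_1}.\tag{2}$$
*Such a $p$ exists whenever $\operatorname{rank}[B_{\theta_1}\ B_{\theta_2}]>m$.*

*Proof:* Appendix A.

The proof uses only the invariance of small sublevel sets, so nonsmooth Lyapunov functions obey the same ceiling.

### B. The NN as a Change of Coordinates

If $KR=I$, then
$$Kx+\pi_\rho(x)=Kz,\qquad z:=x+R\pi_\rho(x).\tag{3}$$
In the coordinate $z$ the controller is exactly linear. The NN reappears as a perturbation of the plant of order $L\|R\|$, which is small whenever $L$ is small relative to $\sigma(K)$.

**Proposition 2.**

*(i) Suppose that some $[A\ B]\in\mathcal M$ has $\operatorname{rank}B=m$. There is a constant $\nu$ such that, for every $K$, some $\Delta$ with $\|\Delta\|\le m\sigma(K)+\nu$ gives $A+B(K+\Delta)$ a positive eigenvalue. Hence $L(K)\le m\sigma(K)+\nu$.*

*(ii) Let $\delta>0$ and $0<\varepsilon<\delta/(2\beta+\delta)$. There is $r>0$ with the following property. If $K\in\mathcal K(\mathcal M_\delta)$ has rank $m$ and ES constants $(c,\alpha)$, then the ball of radius $r/(c(1+\|K\|))$ is a common RSIS for $K+\Pi_{\varepsilon\sigma(K)}$. If $f$ is affine in $u$, so is the ball of radius $r/c$.*

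*Proof:* Appendix B.

Under both hypotheses,
$$\frac{\delta}{2\beta+\delta}\,\sigma(K)\le L(K)\le m\sigma(K)+\nu.$$
The underlying Lyapunov function is $W(x+R\pi_\rho(x))$. It changes with the NN, so (2) does not restrict it.

## IV. Characterization of Plants with No Maximal Bound

### A. Main Theorem

**Theorem 1.** *Consider the following properties of $\delta\ge0$.*

- *(a) $L_{\max}=\infty$ for the plant $f_\delta$.*
- *(b) $\mathcal K(\mathcal M_\delta)$ contains balls of every radius.*
- *(c) $\sigma$ is unbounded on $\mathcal K(\mathcal M_\delta)$.*
- *(d) Some $C$ of rank $m$ satisfies $\kappa C\in\mathcal K(\mathcal M_\delta)$ for all $\kappa\ge1$, with ES constants independent of $\kappa$.*

*If one of them holds for some $\delta>0$, then all four hold for every smaller $\delta\ge0$.*

*In that case there are $C$ and $\varepsilon,r>0$ such that, for the plant $f$ and every $\kappa\geq1$, the ball of radius $r/\kappa$ is a common RSIS for $\kappa C+\Pi_{\varepsilon\kappa}$. If $f$ is affine in $u$, the fixed ball of radius $r$ is a common RSIS for every $\kappa\ge1$.*

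*Proof:* Appendices C and D.

**Definition 3** [High-gain stabilizability]. $\mathcal M$ is *high-gain stabilizable* (HGS) if (d) holds for some $\delta>0$.

**Corollary 1.**

*(i) The compact convex subsets of $\mathbb R^{n\times(n+m)}$ contain a family, open and dense in the Hausdorff metric, on which $L_{\max}=\infty$ if and only if $\mathcal M$ is HGS.*

*(ii) For each $\delta>0$ there is a finite $L_0=L_0(n,m,\beta,\delta)$ such that $L_{\max}>L_0$ for $f_\delta$ implies $L_{\max}=\infty$ for $f$.*

*Proof:* Appendix E.

Some exceptions in (i) are unavoidable. The plant $\dot x=-x+\omega u$, $\omega\in[0,1]$, has $L(-\kappa)\ge\kappa$, but it is not HGS because any inflation lets the input change sign.

### B. Explicit Criteria

**Theorem 2.** *Let $m=1$. Then $\mathcal M$ is HGS if and only if there is a row vector $\ell$ such that $\ell B>0$ for all $[A\ B]\in\mathcal M$ and the zero dynamics*
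$$\dot y=\Big(I-\frac{B\ell}{\ell B}\Big)Ay,\qquad y\in\ker\ell,\quad [A\ B](t)\in\mathcal M,\tag{4}$$
*are ES.*

*Proof:* Appendix F.

**Corollary 2.** *$\mathcal M$ is HGS if there are $Y$ and $Q\succcurlyeq0$, with $\operatorname{rank}Q=n-m$, such that*
$$A_\theta Q+B_\theta Y+(A_\theta Q+B_\theta Y)^T\prec0\qquad\forall\,\theta\in\Theta.\tag{5}$$
*The gains $Y(Q+tI)^{-1}$ then tolerate Lipschitz bounds of order $1/t$ as $t\downarrow0$. Condition (5) is feasible whenever $\mathcal M$ lies in a sufficiently small neighborhood of a stabilizable pair $[A_0\ B_0]$ with $\operatorname{rank}B_0=m$.*

*Proof:* Appendix G.

Inequality (5) is the standard quadratic stabilization condition, and it is a convex constraint once $\ker Q$ is prescribed. The algorithm of [1] is initialized by maximizing $\det Q$ under this condition. Corollary 2 uses its singular solutions instead.

### C. Reach of Common Lyapunov Functions

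**Theorem 3.** *Let $\mathcal M$ be HGS, so that $L_{\max}=\infty$. Then $L_{\rm clf}=\infty$ if and only if the range of $B_\theta$ does not depend on $\theta$.*

*Proof:* Appendix H.

Take any stabilizable pair with $\operatorname{rank}B_0=m<n$. By Corollary 2 and Theorem 3, every sufficiently small parametric variation that moves the input range gives
$$L_{\rm clf}<\infty=L_{\max}.$$

## V. Illustrative Examples

### A. The Example of [1]

That plant has the form $\dot x=a(x,\omega)+u$, and $\mathcal X$ is a convex polygon with the origin in its interior. Let $V$ be the gauge of $\mathcal X$ and take $K=-\kappa I$. Inside $\mathcal X$, the upper Dini derivative satisfies
$$D^+V\le-\kappa V+V\big(a(x,\omega)+\pi_\rho(x)\big)\le-\big(\kappa-O(1+L)\big)V.$$
For any $L$, the whole safe domain is therefore a common RSIS once $\kappa$ is large. The bound $1.1$ reported in [1] equals $\mathfrak w$, which is the largest value its iteration tests.

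### B. A Double Integrator with a Misaligned Actuator

Consider
$$\dot x_1=x_2+\omega u,\qquad\dot x_2=u,\qquad|\omega|\le\vartheta.$$
Proposition 1 with $p=(1,0)$ gives $L_{\rm clf}\le1/\vartheta$. For $\ell=[\ell_1\ 1]$ with $0<\ell_1<1/\vartheta$, the zero dynamics are $\dot x_2=-\ell_1x_2/(1+\ell_1\omega)$. Theorem 2 thus gives $L_{\max}=\infty$ for every $\vartheta>0$.

Here the true bound can be found exactly. For $K=-[k_1\ k_2]$ with $k_1>0$,
$$k_2\ge(1+2\vartheta)k_1+2\sqrt{2k_1}\quad\Longrightarrow\quad L(K)=k_1.\tag{6}$$

The perturbation $\pi_\rho(x)=k_1x_1$ creates a line of equilibria, so $L(K)\le k_1$. Now let $L<k_1$ and $\lambda:=\sqrt{2k_1}$. By (F3), $\frac{d}{dt}\pi_\rho(x)=g_1\dot x_1+g_2\dot x_2$ with $|g_1|+|g_2|\le L$. Hence $\dot u=-ax_2-bu$, where
$$a=k_1-g_1\in[k_1-L,\lambda^2],\qquad b=k_2-g_2+a\omega\ge2\lambda,$$
and $b$ is bounded. With $v:=u+\lambda x_2$,
$$\dot x_2=-\lambda x_2+v,\qquad \dot v=[\lambda(b-\lambda)-a]x_2-(b-\lambda)v.$$
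The bracket is nonnegative. For $0<\mu<1$, the function $\max(\mu\lambda|x_2|,|v|)$ therefore decays at a rate of at least
$$\min\Big\{(1-\mu)\lambda,\ \frac{a}{\mu\lambda}-(b-\lambda)\Big(\frac1\mu-1\Big)\Big\},$$
which is uniformly positive for $\mu$ near one. Finally, $\|x\|$ and $\|(x_2,u)\|$ are uniformly comparable, because $(k_1-L)|x_1|\le|u|+(k_2+L)|x_2|$. This proves (6).

For $\vartheta=0.1$, no CLF certifies a bound above $10$ for any nominal controller. The gain $K=-[200\ \ 280]$ has true bound exactly $200$.

## VI. Conclusion

Generically, a maximal Lipschitz bound fails to exist exactly when the plant is high-gain stabilizable. For such control-affine plants, arbitrarily large bounds are compatible with one fixed safe initialization set. Common Lyapunov functions reproduce this unboundedness only when the input range is fixed.

The guarantees assume exact state measurements, impose no constraint on the commanded input, and concern an NN that is fixed along each trajectory. The last restriction matters: by (F2), above the ceiling (2) the linearized loop is not ES under arbitrary switching within the class. We have not classified the nowhere dense exceptional family, and our proof does not give $L_0$ explicitly.

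## Appendix

### A. Proof of Proposition 1

Let $V$ be a CLF. For small $r>0$, choose $0<\gamma<\min_{\|x\|=r}V(x)$. The set $\{x:\|x\|\le r,\ V(x)\le\gamma\}$ is a compact neighborhood of zero that is invariant under every controller in the class. Let $\hat x\neq0$ maximize $p^Tx$ on it.

Choose a signed coordinate row $g$ with $g\hat x=\|\hat x\|$. For $i=1,2$, the map $\pi^i(x):=L\operatorname{sign}(B_{\theta_i}^Tp)\,gx$ belongs to $\Pi_L$. Invariance forces
$$0\ge p^Tf(\hat x,\pi_0(\hat x)+\pi^i(\hat x),\theta_i)
=p^TA_{\theta_i}\hat x+p^TB_{\theta_i}\pi_0(\hat x)+L\|B_{\theta_i}^Tp\|_1\|\hat x\|+o(\|\hat x\|).$$
Adding the two inequalities cancels $\pi_0$. Dividing by $\|\hat x\|$ and letting $r\to0$ gives (2).

If $\operatorname{rank}[B_{\theta_1}\ B_{\theta_2}]>m$, its range contains some $p\ne0$ orthogonal to the range of $B_{\theta_1}+B_{\theta_2}$. Then $B_{\theta_1}^Tp=-B_{\theta_2}^Tp$. These vectors are nonzero, since otherwise $p$ would be orthogonal to itself. ∎

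### B. Proof of Proposition 2

**Lemma 1.** *If $u=Kx$ is $\Omega$-stabilizing, then $\{A+BK-aI:[A\ B]\in\mathcal M\}$ is ES for every $a>0$. In particular, $K\in\mathcal K(\mathcal N)$ whenever $\mathcal N_a\subseteq\mathcal M$ for some $a>0$.*

*Proof:* Suppose that a transition matrix of $\dot x=(A_{\omega}+B_{\omega}K)x$ on $[0,T]$ has spectral radius above one. Extend $\omega$ periodically. This matrix is the Jacobian at zero of the nonlinear period map, so the origin is unstable, a contradiction. Now apply (F1) and convexify using (F2). For the last claim, note that $[A\ B]\in\mathcal N$ implies $[A+aI\ \ B]\in\mathcal M$. ∎

*(i)* Choose $\lambda>0$ outside the spectrum of $A$. The matrix $X:=(\lambda I-A)^{-1}B$ has a left inverse $X^+$. Put $\nu:=\|X^+\|$.

Let $v$ minimize $\|K^Tv\|_1$ over $\|v\|_1=1$, with minimum $t$. If $t>0$, comparing support functions shows that the image of the unit ball under $K$ contains the ball of radius $t$. Then $K$ has a right inverse whose columns have norm at most $1/t$. In all cases, $t\le m\sigma(K)$.

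Set $\Delta:=-\operatorname{sign}(v)\,v^T(K-X^+)$. Then $\|\Delta\|\le m\sigma(K)+\nu$ and $v^T((K+\Delta)X-I)=0$. So $(K+\Delta)Xu=u$ for some $u\neq0$, and $Xu$ is an eigenvector of $A+B(K+\Delta)$ with eigenvalue $\lambda$. By Lemma 1, $K+\Delta$ is not $\Omega$-stabilizing.

*(ii)* Choose $\gamma>0$ with $\gamma+\varepsilon(2\beta+\gamma)\le(1-\varepsilon)\delta$. Choose $r_0$ so that the $r_0$-ball lies in $\mathcal X$ and
$$\|f(x,u,\theta)-A_\theta x-B_\theta u\|\le\gamma\|(x,u)\|\tag{7}$$
for all $\theta$ and $\|(x,u)\|\le r_0$. If $f$ is affine in $u$, we can arrange (7) for $\|x\|\le r_0$ and all $u$.

Take $R$ with $KR=I$ and $\|R\|=1/\sigma(K)$, and define $z$ by (3). The map $R\pi_\rho$ is $\varepsilon$-Lipschitz. Hence $z(t)$ is absolutely continuous, $\|z-x\|\le\varepsilon\|x\|$, and $\|\dot z-\dot x\|\le\varepsilon\|\dot x\|$ almost everywhere. Write
$$\dot z-A_\omega z-B_\omega u=(\dot z-\dot x)+(\dot x-A_\omega x-B_\omega u)+A_\omega(x-z).$$
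While (7) holds, the norm of the right side is at most
$$\big(\varepsilon(\beta+\gamma)+\gamma+\beta\varepsilon\big)\|(x,u)\|\le\delta\|(z,u)\|.$$
Since $u=Kz$, (F3) shows that $z$ is a closed-loop trajectory of $\mathcal M_\delta$. Therefore
$$\|x(t)\|\le c\,\frac{1+\varepsilon}{1-\varepsilon}\,e^{-\alpha t}\|x(0)\|,\qquad\|u(t)\|\le c(1+\varepsilon)\|K\|\|x(0)\|.$$
Take any $0<r<r_0(1-\varepsilon)/(1+\varepsilon)$. Trajectories from the stated balls then never leave the region where (7) holds, so these estimates hold for all time. ∎

### C. Changing the Gap Between Time Scales

For a compact $\mathcal G\subset\mathbb R^{n\times n}$ and a positive diagonal $\Lambda$, let $\Sigma(\mathcal G,\Lambda)$ denote the system $\dot\xi=G(t)\Lambda\xi$, $G(t)\in\mathcal G$. Multiplying $\Lambda$ by a positive scalar only rescales time.

**Lemma 2.** *Let $1\le k<n$, $\eta>0$ and $\tau_j\to\infty$. Let $H\in\mathbb R^{k\times k}$ and $J_j\in\mathbb R^{(n-k)\times(n-k)}$ be positive diagonal, with $\|J_j\|\le1$. Suppose that each $\Sigma(\mathcal G_{2\eta},\operatorname{diag}(\tau_jH,J_j))$ is bounded. Then there is $\bar\tau$, independent of $j$, such that for each large $j$ the systems*
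$$\Sigma(\mathcal G_\eta,\operatorname{diag}(\tau H,J_j)),\qquad\tau\ge\bar\tau,$$
*are bounded with a constant independent of $\tau$.*

The matrices $J_j$ may be arbitrarily ill-conditioned, so no uniform decay of the slow variables is available. We instead reproduce their motion exactly at sampling times.

*Proof:* **Step 1: the fast block** (compare [10, Prop. 6]). Partition $G$ into blocks with $G_{11}$ of size $k\times k$. For signals in $\mathcal G_{2\eta}$, boundedness implies that the transition matrices of $G\operatorname{diag}(H,J_j/\tau_j)$ have spectral radius at most one. Their limits as $j\to\infty$ are block triangular, so the same holds for the transition matrices of $G_{11}H$.

For small $a>0$, we have $\mathcal G_\eta+\operatorname{diag}(aH^{-1},0)\subseteq\mathcal G_{2\eta}$. By (F1) and similarity, $\{HG_{11}:G\in\mathcal G_\eta\}$ is ES, with constants $(c_0,\alpha)$, say. Let $b>0$ bound $\|HG_{12}\|$, and put $\mu:=8c_0b/\alpha$.

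From now on, signals lie in $\mathcal G_\eta$, and constants in $O(\cdot)$ depend only on $\mathcal G_\eta$ and $H$. Write $\xi=(s,y)$, $v=\tau Hs$ and $w=J_jy$, with $\tau\ge1$. Consider
$$\dot v=\tau H(G_{11}v+G_{12}w),\qquad\dot y=G_{21}v+G_{22}w+\zeta.\tag{8}$$
The system to be bounded is the case $\zeta=0$. Variation of constants gives
$$\|v(t)\|\le c_0e^{-\alpha\tau t}\|v(0)\|+c_0b\tau\int_0^te^{-\alpha\tau(t-t')}\|w(t')\|\,dt'.\tag{9}$$
We call $\{\|v\|\le\mu\|w\|\}$ *the cone*.

**Step 2: averages** (after [11]). For $(v_0,w_0)$ in the cone, solve $\dot{\bar v}=H(G_{11}\bar v+G_{12}w_0)$ from $\bar v(0)=v_0$. Let $\mathcal F_T(v_0,w_0)$ be the set of averages
$$\frac1T\int_0^T(G_{21}\bar v+G_{22}w_0)\,dt$$
over all signals. Suppose that $T,T'\ge T_0\ge1$ and that $(v_0',w_0)$ is also in the cone. We claim that every point of $\mathcal F_T(v_0,w_0)$ lies within $O(T_0^{-1/2})\|w_0\|$ of a point of $\mathcal F_{T'}(v_0',w_0)$.

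Normalize $\|w_0\|=1$, so that $\bar v=O(1)$, and put $l:=\sqrt{T_0}$. For a signal $g$ on $[0,l]$, let $F(g)$ be the average obtained from a zero initial value. By ES, resetting $\bar v$ to zero at the start of such a piece changes the integral over that piece by $O(1)$. A signal consisting of $N=\lfloor T/l\rfloor$ pieces $g_i$ and a remainder therefore has average
$$\frac1N\sum_{i=1}^NF(g_i)+O(1/l).$$
By Carathéodory's theorem, this mean is a convex combination of at most $n$ of the points $F(g_i)$. Round its weights to multiples of $1/N'$ that sum to one, where $N'=\lfloor T'/l\rfloor\ge l/2$. This costs $O(1/l)$. Concatenating the pieces with these multiplicities, followed by any remainder, proves the claim.

**Step 3: one sampling interval.** Start (8) at $(v_0,w_0)$ in the cone, with a constant $\zeta$ satisfying $\|\zeta\|\le\|w_0\|$. While $\|w-w_0\|\le\|w_0\|/2$, (9) gives
$$\|v(t)\|\le\big(c_0e^{-\alpha\tau t}+\tfrac3{16}\big)\mu\|w_0\|,\qquad\|\dot w\|\le\|\dot y\|=O(\|w_0\|).$$
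For all $h$ below a fixed constant, these estimates persist on $[0,h]$, and $w-w_0=O(h)\|w_0\|$ there. If also $c_0e^{-\alpha\tau h}\le1/4$, then $\|v(h)\|\le\frac7{16}\mu\|w_0\|\le\mu\|w(h)\|$. The state at time $h$ is thus again in the cone.

Let $\bar v$ correspond to the time-rescaled signal. Variation of constants gives $v(t)-\bar v(\tau t)=O(h)\|w_0\|$. Hence
$$y(h)=y(0)+h(q+\zeta+\chi),\qquad\|\chi\|=O(h)\|w_0\|,\tag{10}$$
where $q\in\mathcal F_{\tau h}(v_0,w_0)$ is the average associated with that signal.

**Step 4: exact matching.** Put $\gamma:=\min(1,\eta/2)$. Fix $h\le1$ small enough that Step 3 applies with $\|\chi\|\le\gamma\|w_0\|/3$. Then fix $\bar\tau\ge1/h$ so that $c_0e^{-\alpha\bar\tau h}\le1/4$ and the error in Step 2, with $T_0=\bar\tau h$, is at most $\gamma\|w_0\|/3$. These choices do not depend on $j$.

Let $\tau,\tau_j\ge\bar\tau$. Take a solution with parameter $\tau$ and $\zeta=0$ that starts in the cone, and let $q,\chi$ be its terms in (10). For the parameter $\tau_j$, take any initial state in the cone with the same $y(0)$. Step 2 supplies a signal for this second system whose average $q'$ is within $\gamma\|w_0\|/3$ of $q$. Let $\chi'(\zeta)$ be the resulting remainder in (10). The continuous map
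$$\zeta\mapsto q-q'+\chi-\chi'(\zeta)$$
sends the ball $\|\zeta\|\le\gamma\|w_0\|$ into itself, so it has a fixed point by Brouwer's theorem. For this $\zeta$, the two solutions have the same $y(h)$.

Along the second solution, $\|\zeta\|\le\eta\|w(t)\|$. By (F3), it solves $\Sigma(\mathcal G_{2\eta},\operatorname{diag}(\tau_jH,J_j))$. Both solutions end in the cone, so the construction can be repeated on every later interval.

Start the second solution with $s(0)=0$, and let $c_j$ be the boundedness constant of its system. Then $\|y(ih)\|\le c_j\|y(0)\|$ for all integers $i\ge0$. Step 3 and $\|s\|=O(\|v\|)$ now give $\|\xi(t)\|=O(c_j)\|y(0)\|$ for the first solution at all times.

**Step 5: outside the cone.** Until the state first enters the cone, $\|w\|\le\|v\|/\mu$. By (9) and Gronwall's inequality,
$$\|v(t)\|\le c_0e^{-7\alpha\tau t/8}\|v(0)\|.$$
Over this period, $s(t)=O(\|s(0)\|)$ and $\int\|\dot y\|\,dt=O(\|v(0)\|/\tau)=O(\|s(0)\|)$. Thus $\xi(t)=O(\|\xi(0)\|)$ up to the entry time. If entry occurs, Step 4 applies afterward. ∎

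### D. Proof of Theorem 1

We prove a cycle of implications, each at the cost of an arbitrarily small decrease of $\delta$.

**(a)⇒(b).** The class $\Pi_L$ contains all linear maps of norm at most $L$. Apply Lemma 1 to $f_\delta$.

**(b)⇒(c).** Since $\delta>0$ and $m\le n$, the set $\mathcal M_\delta$ contains a pair with $\operatorname{rank}B=m$. By Proposition 2(i), the center $K$ of a ball of radius $L$ in $\mathcal K(\mathcal M_\delta)$ satisfies $L\le m\sigma(K)+\nu$.

**(c)⇒(d).** Fix $0\le\delta''<\delta'<\delta$. Take $K_j\in\mathcal K(\mathcal M_\delta)$ with $\sigma(K_j)\to\infty$, and write their singular value decompositions as
$$K_j=U_j[D_j\ \ 0]Z_j^T,\qquad D_j=\operatorname{diag}(d_{j1},\dots,d_{jm}),\quad d_{j1}\ge\dots\ge d_{jm}\to\infty.$$
Passing to a subsequence, assume that $d_{jm}\ge1$, $U_j\to U$ and $Z_j\to Z$.

*Normal form.* Under a gain $U[D\ \ 0]Z^T$, and with $\xi=Z^Tx$,
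$$(x,u)=\Gamma\operatorname{diag}(D,I)\,\xi,\qquad\Gamma=\Gamma(U,Z,D):=\begin{bmatrix}Z\operatorname{diag}(D^{-1},I)\\ [\,U\ \ 0\,]\end{bmatrix}.$$
The closed loop of a plant set $\mathcal N$ is therefore $\Sigma(Z^T\mathcal N\Gamma,\operatorname{diag}(D,I))$.

The matrices $\Gamma_j:=\Gamma(U_j,Z_j,D_j)$ converge to a matrix $\Gamma_\infty$ with orthonormal columns, so they have uniformly bounded left inverses $\Gamma_j^+$. Put $\mathcal G:=Z^T\mathcal M_{\delta'}\Gamma_\infty$. For $M\in\mathcal M_{\delta'}$ and $\|F\|\le\eta$,
$$Z^TM\Gamma_\infty+F=Z_j^T(M+E)\Gamma_j,\qquad E:=Z_j\big(Z^TM\Gamma_\infty-Z_j^TM\Gamma_j+F\big)\Gamma_j^+ .$$
Here $\|E\|\le\delta-\delta'$ for small $\eta>0$ and large $j$. Hence $\Sigma(\mathcal G_\eta,\operatorname{diag}(D_j,I))$ is bounded for all large $j$.

*Merging the fast scales.* We show by induction on $k=1,\dots,m$ that, after passing to a subsequence and decreasing $\eta$, there is a fixed positive diagonal $H\in\mathbb R^{k\times k}$ for which all the systems
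$$\Sigma\big(\mathcal G_\eta,\operatorname{diag}(d_{jk}H,d_{j,k+1},\dots,d_{jm},I)\big)\tag{11}$$
are bounded. For $k=1$, take $H=1$.

Assume the claim for some $k<m$. Dividing the diagonal matrix in (11) by $d_{j,k+1}$ gives $\operatorname{diag}(\tau_jH,J_j)$, where $\tau_j=d_{jk}/d_{j,k+1}\ge1$, $\|J_j\|\le1$, and the first entry of $J_j$ is one. There are two cases.

- If $\tau_j\to\infty$, Lemma 2 lets us replace $\tau_j$ by a fixed $\tau$, at the cost of halving $\eta$.
- Otherwise, $\tau_j\to\tau<\infty$ along a subsequence. The same replacement is valid, because $\mathcal G_{\eta/2}\operatorname{diag}((\tau/\tau_j)I,I)\subseteq\mathcal G_\eta$ for large $j$.

In both cases, the claim holds for $k+1$ with $\operatorname{diag}(\tau H,1)$ in place of $H$.

*The ray.* At $k=m$, the systems $\Sigma(\mathcal G_{\eta/2},\operatorname{diag}(\tau H,I))$ are bounded uniformly in $\tau\ge\bar\tau$. For $m<n$ this follows from Lemma 2 with $J_j=I$, and for $m=n$ it follows by rescaling time. Increase $\bar\tau$ so that $Z^T\mathcal M_{\delta'}\Gamma(U,Z,\tau H)\subseteq\mathcal G_{\eta/2}$ for all $\tau\ge\bar\tau$, and set
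$$C:=\bar\tau\,U[H\ \ 0]Z^T.$$
The closed loops of $\mathcal M_{\delta'}$ under $\kappa C$, $\kappa\ge1$, are then bounded with one constant $c$. If $x(t)$ is a closed-loop solution for $\mathcal M_{\delta''}$, then $e^{(\delta'-\delta'')t}x(t)$ is one for $\mathcal M_{\delta'}$. So (d) holds at $\delta''$ with constants $(c,\delta'-\delta'')$.

**(d)⇒(a).** For $0\le\delta'<\delta$, apply Proposition 2(ii) to $f_{\delta'}$ with margin $\delta-\delta'$, and use $\sigma(\kappa C)=\kappa\sigma(C)$. The case $\delta'=0$ also gives the assertions about the RSIS. ∎

### E. Proof of Corollary 1

Every compact convex set is the linearization set of a linear plant, so Theorem 1 applies to it. The family $\mathbb U$ of HGS sets is open, because $\mathcal M'\subseteq\mathcal M_{\delta/2}$ implies $\mathcal M'_{\delta/2}\subseteq\mathcal M_\delta$. On $\mathbb U$, we have $L_{\max}=\infty$.

*(i)* Let $\mathbb V$ consist of the sets that contain $\mathcal N_a$ for some $a>0$ and some compact convex $\mathcal N\notin\mathbb U$. On $\mathbb V$, we have $L_{\max}<\infty$. Otherwise Lemma 1 would give property (b) for $\mathcal N_{a/2}$, making $\mathcal N$ HGS.

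If $\mathcal N_a\subseteq\mathcal M\subseteq\mathcal M'_{a/2}$, comparing support functions gives $\mathcal N_{a/2}\subseteq\mathcal M'$. Hence $\mathbb V$ is open. Finally, $\mathcal M\notin\mathbb U$ implies $\mathcal M_a\in\mathbb V$ for all $a>0$, so $\mathbb U\cup\mathbb V$ is dense.

*(ii)* If no $L_0$ exists, there are plants $f^j$ with the same $\beta$ such that $\mathcal M^j\notin\mathbb U$ while $L_{\max}$ for $f^j_\delta$ tends to infinity. By Blaschke's selection theorem, we may assume $\mathcal M^j\to\mathcal N$. For large $j$, $\mathcal N_{3\delta/4}\subseteq\mathcal M^j_\delta$. Lemma 1 then gives property (b) for $\mathcal N_{\delta/2}$, so $\mathcal N\in\mathbb U$. This contradicts the openness of $\mathbb U$. ∎

### F. Proof of Theorem 2

**Lemma 3.** *If $C$ satisfies (d) for some $\delta>0$, then $\{CB:[A\ B]\in\mathcal M\}$ is ES.*

*Proof:* Rescale time by $\kappa$ and let $\kappa\to\infty$. The uniform estimate in (d) shows that $\dot x=B(t)Cx$ is bounded over $\mathcal M_\delta$. Since $C$ is onto, so is $\dot s=CB(t)s$, where $s=Cx$. Now replace $B$ by $B+aR$, with $CR=I$ and $a>0$ small. ∎

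*Necessity.* Put $\ell:=-C$. Lemma 3 gives $\ell B>0$. Fix a constant pair $[A\ B]\in\mathcal M$ and an initial state in $\ker\ell$. The closed-loop solution is bounded uniformly in $\kappa$, and $\frac d{dt}\ell x=\ell Ax-\kappa(\ell B)\ell x$. Hence $\ell x=O(1/\kappa)$. Projecting onto $\ker\ell$ along $B$ shows that $x$ converges on finite intervals to the solution of (4), as in [9].

By concatenation and uniform boundedness, the same convergence holds for piecewise constant signals. These solutions of (4) inherit the exponential estimate in (d). Approximation extends it to measurable signals.

*Sufficiency.* We construct a perturbed test function in the sense of [15]. Take $W$ from (F2) for (4). For small $\delta>0$, both the positivity of $\ell B$ and the strict decrease of $W$ persist over $\mathcal M_{2\delta}$.

Choose a column $R$ with $\ell R=1$, and put $P:=I-R\ell$. Under $u=-\kappa\ell x$, use the coordinates $(y,u)$ with $y=Px$, so that $x=y-Ru/\kappa$. For plants in $\mathcal M_\delta$ and large $\kappa$, the velocity $q=\dot x=Ay+(B-AR/\kappa)u$ lies in the compact convex set
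$$\mathcal Q(y,u):=\{A'y+B'u:[A'\ B']\in\mathcal M_{2\delta}\}.$$
Moreover, $\dot y=Pq$ and $\dot u=-\kappa\ell q$.

Let $(y,u)\ne0$ and $q\in\mathcal Q(y,u)$. If $\ell q=0$, then $y\neq0$ and $q$ is a velocity of the zero dynamics, so $\nabla W(y)Pq<0$. The compact convex planar set $\{(\nabla W(y)Pq,\ell q):q\in\mathcal Q(y,u)\}$ therefore misses the ray $[0,\infty)\times\{0\}$. Strict separation gives a linear functional that is negative on this set and has a nonnegative first coefficient. A small change makes that coefficient positive. Thus some scalar $\phi$ satisfies
$$\nabla W(y)Pq-\phi\,\ell q<0\qquad\forall\,q\in\mathcal Q(y,u).\tag{12}$$

Condition (12) is open in $(y,u)$ and convex in $\phi$. A partition of unity on the Euclidean sphere yields a solution $\phi(y,u)$ that is smooth away from zero and positively homogeneous of degree one. Define
$$\Phi(y,u):=\int_0^u\phi(y,t)\,dt,\qquad V:=W(y)+\Phi(y,u)/\kappa.$$
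The function $\Phi$ is $C^1$ and positively homogeneous of degree two. At $y=0$, (12) gives $u\phi(0,u)>0$, so $\Phi(0,u)>0$ for $u\neq0$. By compactness of the sphere, $V$ is positive definite for large $\kappa$. Furthermore,
$$\dot V=\nabla W(y)Pq-\phi\,\ell q+\kappa^{-1}\partial_y\Phi\,Pq\le-\big(\gamma-O(1/\kappa)\big)\|(y,u)\|^2,$$
where $\gamma>0$ does not depend on $\kappa$. Hence $-\kappa\ell\in\mathcal K(\mathcal M_\delta)$ for all large $\kappa$, which is property (c). ∎

### G. Proof of Corollary 2

By compactness and convexity, (5) remains valid over $\mathcal M_\delta$, with $Q+tI$ in place of $Q$, for some $\delta>0$ and all small $t>0$. Thus $K_t:=Y(Q+tI)^{-1}$ belongs to $\mathcal K(\mathcal M_\delta)$.

Let the $m$ columns of $N$ span $\ker Q$. Then (5) gives $N^TB_\theta YN+(N^TB_\theta YN)^T\prec0$, so $YN$ is invertible. The matrix $tN(YN)^{-1}$ is a right inverse of $K_t$, and so $\sigma(K_t)\ge1/(t\|N(YN)^{-1}\|)$. Theorem 1 and Proposition 2(ii) give the first two claims.

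For the last claim, choose coordinates in which $B_0=[0\ \ I]^T$, and partition $A_0$ accordingly. The pair $(A_{11},A_{12})$ is stabilizable by the Hautus test. A shear that preserves $B_0$ therefore makes $A_{11}$ Hurwitz. Choose $Q_1\succ0$ with $A_{11}Q_1+Q_1A_{11}^T\prec0$, and set
$$Q=\operatorname{diag}(Q_1,0),\qquad Y=[-A_{21}Q_1\ \ {-I}].$$
Then $A_0Q+B_0Y=\operatorname{diag}(A_{11}Q_1,-I)$. So (5) holds at $[A_0\ B_0]$, and hence in a neighborhood of it. ∎

### H. Proof of Theorem 3

Take $C$ and $(c,\alpha)$ from (d). By Lemma 3, each $CB_\theta$ is invertible, so each $B_\theta$ has rank $m$. If two of their ranges differ, Proposition 1 gives $L_{\rm clf}<\infty$.

Suppose instead that all the ranges equal $\mathcal B$. Then $C$ is injective on $\mathcal B$. Fix $L$, write $\tilde A=A+\frac\alpha2I$, and consider
$$\dot x=\big(\tilde A+B(\kappa C+\Delta)\big)x,\qquad[A\ B](t)\in\mathcal M,\quad\|\Delta(t)\|\le L.\tag{13}$$
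Put $\bar x(t):=\sup_{[0,t]}\|x\|$, and let $q$ solve $\dot q=B(\kappa Cq+\Delta x)$ with $q(0)=0$. Then $q$ stays in $\mathcal B$, and Lemma 3 applied to $Cq$ gives $\|q(t)\|=O(L/\kappa)\bar x(t)$. Also,
$$\tfrac d{dt}(x-q)=(\tilde A+\kappa BC)(x-q)+\tilde Aq.$$
By (d) and variation of constants, $\bar x(t)\le c\|x(0)\|+O(L/\kappa)\bar x(t)$. For large $\kappa$, system (13) is therefore bounded, and it is ES once the shift $\frac\alpha2I$ is removed. Let $W$ be the function given by (F2) for the unshifted system.

By (F3), $\pi_\rho(x)=\Delta x$ pointwise with $\|\Delta\|\le L$. The nonlinear remainder of $f$ is $o(\|x\|)$, uniformly over $\theta\in\Theta$ and $\pi_\rho\in\Pi_L$. Thus $W$ is a CLF for $\kappa C+\Pi_L$. Since $L$ was arbitrary, $L_{\rm clf}=\infty$. ∎
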